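# Limits of Checkable Identifiability Conditions for Two-Tier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-tier model extends the bifactor model to several correlated primary factors. Fang, Guo, Xu, Ying and Zhang (2021) characterized identifiability of the standard bifactor model by simple rank and counting conditions, but obtained only sufficient conditions for the two-tier model. We show how far the latter can be improved under their two standing assumptions: the Anderson–Rubin condition and a marker item for each primary factor. The answer depends on an index $\delta$ computed from the loadings. When $\delta=0$, which covers all their conditions, the model is identifiable. When $\delta=1$, deciding identifiability at a given parameter is $\forall\mathbb R$-complete, hence coNP-hard, even if the Fisher information is nonsingular. We also study the stronger property that the two tiers can be separated without using zeros among the primary loadings. It has a necessary and sufficient linear criterion when $\delta\le1$, and becomes $\forall\mathbb R$-complete at $\delta=2$. With $\delta\le 2$ we construct identifiable tests with $G$ testlets whose optimal estimation rate is $N^{-1/(2F_G)}$, where $F_G$ is the $G$th Fibonacci number. The results hold for linear and probit models.

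## 1. Introduction

In the bifactor model (Holzinger and Swineford, 1937), each item measures a general factor and at most one testlet factor. The two-tier model (Cai, 2010) replaces the general factor by $L$ correlated primary factors. It is used when a test measures several traits and its items also cluster by passage, wording or repeated administration.

Identifiability of these models was studied by Fang et al. (2021). For the standard bifactor model they gave necessary and sufficient conditions that can be read from the loading matrix. For the two-tier model they assumed the row-deletion condition of Anderson and Rubin (1956) and a marker item for each primary factor. They showed that any one of three further rank conditions, T1S–T3S, is then sufficient. This leaves open whether those conditions can be replaced by an equally checkable one that is also necessary.

We show that they cannot, unless $\mathrm P=\mathrm{NP}$, and we locate the point at which the problem becomes hard. The location is given by an integer $\delta$, the *confounding index*, which is computed by Gaussian elimination. Besides identifiability we consider *separability*: the primary and testlet parts of the covariance matrix are determined even when the primary loadings are unrestricted. Under the same two assumptions, the results are as follows, with $N$ the sample size.

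| Class | Identifiability | Separability | Optimal rate at separable points |
|---|---|---|---|
| $\delta=0$ (contains T1S–T3S) | always holds | always holds | $N^{-1/2}$ |
| $\delta\le1$ | $\forall\mathbb R$-complete | linear criterion | $N^{-1/2}$ or $N^{-1/4}$ |
| $\delta\le2$ | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | can be $N^{-1/(2F_G)}$ |

A $\forall\mathbb R$-complete problem is as hard as deciding that an arbitrary system of polynomial equations has no real solution. As in Fang et al. (2021), identifiability refers to a given parameter value. Our lower bounds concern worst-case values.

Later work has treated exploratory bifactor models (Qiao, Chen and Ying, 2024), generic identifiability of sparse orthogonal models (Sturma et al., 2025), and block designs with full-rank blocks (Cui and Xu, 2026). None of these gives a pointwise characterization for the two-tier model. The closest hardness result that we know is that of Dörfler et al. (2024) for linear causal models.

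Section 2 treats the linear model, and Section 3 treats dichotomous responses. Section 4 compares local with global identification and discusses earlier work. Section 5 concludes. All proofs are in the supplementary material that follows.

## 2. Linear Two-Tier Model

### 2.1 Setting

The $J$ items are partitioned into testlets $\mathcal B_1,\dots,\mathcal B_G$, and
$$Y=\mathbf d+P\eta+Bu+\epsilon .$$
Here $\eta\sim N(0,\Sigma_L)$, $u\sim N(0,I_G)$ and $\epsilon\sim N(0,\Lambda)$ are independent. The matrix $\Sigma_L$ is a positive definite $L\times L$ correlation matrix, and $\Lambda$ is diagonal and positive. Column $g$ of $B$ vanishes outside $\mathcal B_g$. Write $A=(P,B)$, $P_g=P[\mathcal B_g,:]$ and $\mathbf b_g=B[\mathcal B_g,g]$.

The mean determines $\mathbf d$, so we omit it. The covariance matrix is
$$\Psi(\theta)=C+BB^T+\Lambda,\qquad C=P\Sigma_LP^T,\qquad\theta=(C,B,\Lambda).$$
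Signs of factors are ignored throughout. Let $\Theta$ be the set of all such triples for the given $L$ and testlets. Let $\Theta(A)\subseteq\Theta$ consist of those that arise from a loading matrix whose zero and nonzero entries are in the same places as those of $A$. Two triples are *equivalent* if they have the same $\Psi$.

The two standing assumptions are the following.

- **C0.** After deleting any row of $A$, the remaining rows contain two disjoint sets of rank $L+G$.
- **M.** For some set $\mathcal M$ of $L$ marker items, $P[\mathcal M,:]$ is diagonal and nonsingular.

Under M, the matrix $C$ determines $P$ and $\Sigma_L$. Indeed, with $D=P[\mathcal M,:]$,
$$C[\mathcal M,\mathcal M]=D\Sigma_LD,\qquad PD^{-1}=C[:,\mathcal M]\,C[\mathcal M,\mathcal M]^{-1}.\tag{2.1}$$

**Definition 1.** The parameter $\theta$ is *identifiable* if no other element of $\Theta(A)$ is equivalent to it. It is *separable* if no other element of $\Theta$ is equivalent to it.

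Under M, the first notion is that of Fang et al. (2021). The second is identifiability up to a rotation of the primary factors, with $P$ unrestricted. Separability implies identifiability.

**Definition 2.** Let $\kappa\ge1$. The parameter $\theta$ has *order at most* $\kappa$ if
$$\|\theta'-\theta\|^\kappa=O(\|\Psi(\theta')-\Psi(\theta)\|)\quad\text{as }\theta'\to\theta\text{ in }\Theta .$$
It has *order* $\kappa$ if, in addition, some curve $\theta_r\in\Theta$ satisfies $\|\theta_r-\theta\|\asymp r$ and $\|\Psi(\theta_r)-\Psi(\theta)\|=O(r^\kappa)$ as $r\downarrow0$.

At a separable point of order $\kappa$ that satisfies C0, the rate $N^{-1/(2\kappa)}$ is optimal in the following sense. It is attained at $\theta$ by any estimator that fits the sample covariance matrix to within $O_P(N^{-1/2})$; consistency follows from Lemma 1 below. No estimator improves on it at both $\theta$ and $\theta_r$ with $r\asymp N^{-1/(2\kappa)}$, because the Kullback–Leibler divergence between the two samples is then bounded.

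### 2.2 Checkable conditions

For a set $\mathcal F$ of testlets and $g\notin\mathcal F$, define
$$U_g(\mathcal F)=\{\mathbf x\in\mathbb R^L:\ P_h\mathbf x\in\operatorname{span}(\mathbf b_h)\text{ for all }h\ne g,\ \ P_h\mathbf x=0\text{ for all }h\in\mathcal F\}.$$
These are the primary directions that can be traded against testlet factor $g$ once the factors in $\mathcal F$ are known.

Start from $\mathcal F=\emptyset$. As long as some $g\notin\mathcal F$ has $U_g(\mathcal F)=\{0\}$, add it to $\mathcal F$ and call it *settled*. Since $U_g(\mathcal F)$ shrinks as $\mathcal F$ grows, the final set $\mathcal F^*$ does not depend on the order of the steps. The unsettled testlets form the *core*.

**Definition 3.** The *confounding index* $\delta$ is the largest value of $\dim U_g(\mathcal F^*)$ over the core. It is $0$ if the core is empty.

Apart from their marker requirements, the conditions of Fang et al. (2021) are as follows.

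- **T1S.** Three of the matrices $P_g$ have rank $L$.
- **T2S.** Two of them have rank $L$, and some $(P_g,\mathbf b_g)$ has rank $L+1$.
- **T3S.** The testlets split into $\mathcal G_1$ and $\mathcal G_2$ so that the rows of $A$ from $\mathcal G_1$ have rank $L+|\mathcal G_1|$ and the rows of $P$ from $\mathcal G_2$ have rank $L$.

**Theorem 1.** *Assume C0.*

*(a) If $\delta=0$, then $\theta$ is separable and has order $1$.*

*(b) Each of T1S, T2S and T3S implies $\delta=0$.*

*(c) If no $\mathbf b_g$ lies in the column space of $P_g$, then $\delta=0$ is also necessary for separability.*

**Example 1.** Take a family of subsets of $\{1,\dots,G\}$ that covers every element, each subset having at least two elements. Use one primary factor $\eta_l$ for each subset $l$. For each $l\ni g$, give testlet $g$ three items with true score $\eta_l+u_g$ and three with true score $\eta_l-u_g$. Then C0 and M hold. Also $P_h\mathbf x\in\operatorname{span}(\mathbf b_h)$ forces $x_l=0$ for all $l\ni h$, so $\delta=0$.

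Condition T3S holds exactly when some partition splits every subset. Checking it is therefore the NP-complete set splitting problem (Garey and Johnson, 1979). For the family $\{1,2\},\{1,3\},\{2,3\}$, all of T1S–T3S fail.

Now let $\delta=1$. For each $g$ in the core, choose $\mathbf x_g$ spanning $U_g(\mathcal F^*)$. For distinct $g,h$ in the core, define $\alpha_{gh}$ and $\gamma_{gh}$ by
$$P_h\mathbf x_g=\alpha_{gh}\mathbf b_h,\qquad\gamma_{gh}=\mathbf x_g^T\Sigma_L^{-1}\mathbf x_h+\sum_{k\ne g,h}\alpha_{gk}\alpha_{hk},$$
where $k$ runs over the core. Draw an arrow $g\to h$ when $\alpha_{gh}\neq0$. A *closed class* is a minimal nonempty subset of the core that no arrow leaves. To a subset $\mathcal S$ of the core attach the linear system
$$\alpha_{hg}s_g+\alpha_{gh}s_h=\gamma_{gh}\qquad(g,h\in\mathcal S,\ g<h)\tag{2.2}$$
in the unknowns $(s_g)_{g\in\mathcal S}$. If $|\mathcal S|=1$, the system is empty and counts as solvable.

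**Theorem 2.** *Assume C0 and $\delta=1$.*

*(a) The parameter $\theta$ is separable if and only if (2.2) is unsolvable for every closed class.*

*(b) A separable $\theta$ has order $1$ if the coefficient matrix of (2.2) has full column rank for every closed class. Otherwise it has order $2$.*

**Example 2.** Let $L=G$. Give testlet $h$ three items with true score $\eta_h$ and three with true score $u_h+\sum_{g\ne h}\alpha_{gh}\eta_g$. Then $\delta=1$, and $\mathbf x_g$ is the $g$th coordinate vector.

If all $\alpha_{gh}=1$, the system is $s_g+s_h=(\Sigma_L^{-1})_{gh}+G-2$. The model is then never separable for $G=3$. For $G\ge4$ it is separable for almost every $\Sigma_L$, but not for $\Sigma_L=I$.

Next take $G=3$, $\Sigma_L=I$ and $\alpha_{gh}=\operatorname{sign}(h-g)$. The system is $s_2-s_1=1$, $s_3-s_2=1$, $s_3-s_1=-1$. This model is separable, with optimal rate $N^{-1/4}$.

### 2.3 Lower bounds for checking

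Theorem 1 settles identifiability when $\delta=0$, and Theorem 2 settles separability when $\delta=1$. The next theorem shows that neither has an efficiently checkable extension to the next value of $\delta$, unless $\mathrm P=\mathrm{NP}$.

The input is a rational parameter $(A,\Sigma_L,\Lambda)$. To avoid square roots, we allow the primary factors to have any positive variances. Rescaling them changes neither $\theta$ nor the zero pattern.

**Theorem 3.** *Consider parameters that satisfy C0 and M.*

*(a) Deciding identifiability is $\forall\mathbb R$-complete, even when all of the following hold: $\delta=1$; every loading is $0$ or $\pm1$; each item loads on at most nine primary factors; and the Fisher information for the given zero pattern is nonsingular. Without the last restriction, deciding local identifiability is also $\forall\mathbb R$-hard.*

*(b) Deciding separability is $\forall\mathbb R$-complete, even when $\delta\le2$.*

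The construction for part (a) also shows that the equivalent parameters can form a set of essentially any shape.

**Proposition 1.** *Every nonempty compact real algebraic set is homeomorphic to the equivalence class in $\Theta(A)$ of a parameter with C0, M and $\delta=1$.*

### 2.4 Lower bounds for estimation

The two rates in Theorem 2 are also special to $\delta\le1$. Let $F_1=F_2=1$ and $F_g=F_{g-1}+F_{g-2}$.

**Theorem 4.** *(a) Under C0, every separable parameter has order at most $(3^L+1)/2$.*

*(b) For every $G\ge3$ there is a separable parameter $\theta$ of order $F_G$ with $L=2G-3$, $J=9(G-1)$ and $\Lambda=I$. It satisfies C0, M and $\delta\le2$.*

*(c) In this test, the ratio $\beta$ of two particular loadings on the first testlet factor equals $1$. For all but finitely many $r\in(0,1)$ there is $\theta_r\in\Theta(A)$ with $\beta=1+r$ and*
$$\mathrm{KL}(\theta_r\,\|\,\theta)\le r^{2F_G}/16 .$$
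*If $N\le r^{-2F_G}$, every estimator satisfies $|\hat\beta-\beta|\ge r/2$ with probability at least $0.4$ under one of $\theta$ and $\theta_r$. These bounds persist if the items are replicated any number of times.*

Thus the largest possible order is exponential in $L$, and the sample size needed for a fixed accuracy can be doubly exponential in $L$.

**Remark 1.** For $G=10$ the test has 81 items and 17 primary factors, and $F_G=55$. It is globally identifiable, and its unique variances are estimable at rate $N^{-1/2}$. Nevertheless, taking $r$ between $0.80$ and $0.81$ shows that $10^{10}$ respondents cannot reliably distinguish a loading ratio of $1$ from one of about $1.8$.

## 3. Extensions to Dichotomous Responses

In the probit two-tier model, $\Lambda=I$ and only the signs of the $Y_j$ are observed. Identifiability and separability are defined as before, with $\mathbf d$ included in the parameter. Equivalence now means equality of the response distributions.

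**Theorem 5.** *Under C0, a probit two-tier parameter is identifiable (separable) if and only if the linear parameter with the same $A$ and $\Sigma_L$, and with $\Lambda=I$, is identifiable (separable). The criteria, hardness results and estimation rates of Theorems 1–4 hold for the probit model.*

In particular, C0 can replace Condition C1 in the probit two-tier theorem of Fang et al. (2021).

## 4. Remarks

### 4.1 Local and global identification

Software usually checks identification through the rank of an information or Jacobian matrix, which corresponds to order $1$. With unrestricted primary loadings, we can bound how many equivalent solutions pass such a check.

**Proposition 2.** *Under C0, at most $2^L$ elements of $\Theta$ that are equivalent to $\theta$ have order $1$. For $G\ge3$ and $L=G(G-1)/2$, there is a parameter satisfying C0 whose equivalence class in $\Theta$ has at least $2^L/G^G$ elements, all of order $1$.*

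The lower bound is $2^{L-O(\sqrt L\log L)}$, so the base $2$ is sharp.

### 4.2 Connections

Cui and Xu (2026) give a necessary and sufficient combinatorial condition for structural identifiability of block designs with orthogonality constraints. They assume that each block has full column rank on the factors it measures. Our settling procedure resembles their closure operation, applied to subspaces in place of index sets. The tests behind Theorems 3(a) and 4 violate their rank assumption.

Dörfler et al. (2024) prove that numerical identifiability of linear causal models is $\forall\mathbb R$-hard. Two devices used below appear in their proof: planting a known solution, and storing bilinear equations in a diagonally dominant matrix. Their result concerns a different model and does not involve C0 or a threshold of the present kind.

Lemma 1 reduces separability to choosing orthonormal vectors from given subspaces. This is a real, product-state form of quantum 2-SAT. The contrast between dimensions two and three parallels the algorithm of Bravyi (2006) and the hardness result of Peeters (1996) for orthogonal representations of graphs.

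Three other ideas are borrowed. Encoding arithmetic by incidence conditions goes back to von Staudt and underlies the universality theorem of Mnëv (1988). The Fibonacci example adapts the familiar repeated-powering examples of large Łojasiewicz exponents (see Kollár, 1999), under the restriction of one bilinear equation for each pair of testlets. The factorized equations in Proposition 2 follow McKelvey and McLennan (1997). Exponentially many equivalent loading matrices, with specified nonzero entries, were found by Jennrich (1978).

## 5. Discussion

Under C0 and M, the conditions T1S–T3S can be replaced by the weaker condition $\delta=0$, which is checkable in polynomial time. Theorem 2 certifies further models. Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition characterizes identifiability when $\delta\le1$, or separability when $\delta\le2$. From $\delta=2$ on, identifiability alone says very little about the sample size required.

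The lower bounds use specially chosen loadings. They leave open the complexity of identifiability at almost every parameter of a given two-tier pattern. We have also not treated parameters that violate C0, or determined the exact exponential growth rate of the largest order.

---

# Supplementary Material

## A. Proofs for the Checkable Conditions

Assume C0, so that $A$ has rank $K=L+G$. Let $\mathcal E$ be the $K$-dimensional space of linear combinations of the factors, with covariance as inner product. The true scores $T=P\eta+Bu$ span $\mathcal E$. Put $M=\operatorname{Cov}(T)$ and
$$V_g=\{v\in\mathcal E:\ v\perp T_j\text{ for all }j\notin\mathcal B_g\}.$$
Then $u_g\in V_g$.

The spaces $V_g$ are linearly independent. Indeed, if $\sum_gv_g=0$ with $v_g\in V_g$, then each $v_g$ is also orthogonal to the scores in $\mathcal B_g$, so it is zero. Hence
$$\sum_g(\dim V_g-1)\le L.\tag{A.1}$$

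For $g\notin\mathcal F$, let $\mathcal N_g(\mathcal F)$ consist of the elements of $V_g$ that are orthogonal to $u_h$ for all $h\in\mathcal F\cup\{g\}$. Every element of $\mathcal E$ has a unique expression
$$\mathbf x^T\Sigma_L^{-1}\eta-\sum_h\alpha_hu_h ,\tag{A.2}$$
and its vector of covariances with testlet $h$ is $P_h\mathbf x-\alpha_h\mathbf b_h$. Since every $\mathbf b_h\neq0$, taking the component $\mathbf x$ is an isomorphism from $\mathcal N_g(\mathcal F)$ onto $U_g(\mathcal F)$.

A *frame* is a tuple $v=(v_1,\dots,v_G)$ of unit vectors with $v_g\in V_g$. Its Gram matrix $\Gamma(v)$ is invertible. Define
$$B(v)=\operatorname{Cov}(T,v),\qquad C(v)=M-B(v)\Gamma(v)^{-1}B(v)^T,\qquad\theta(v)=(C(v),B(v),\Lambda).$$
Here $C(v)$ is the covariance matrix of the residuals of $T$ after projection on the span of $v$, so it has rank $L$. Thus $\theta(v)\in\Theta$. Moreover $\theta(u)=\theta$, the linear map $v\mapsto B(v)$ is injective, and
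$$\Psi(\theta(v))-\Psi(\theta)=B(v)\{I-\Gamma(v)^{-1}\}B(v)^T.\tag{A.3}$$

We repeatedly use one elementary fact. A vector that satisfies a fixed homogeneous linear system up to $O(\Delta)$ is within $O(\Delta)$ of its solution space. All constants may depend on $\theta$.

**Lemma 1.** *Let $\theta'\in\Theta$, and let $\Delta=\|\Psi(\theta')-\Psi(\theta)\|$ be small enough. Then there is a frame $v$ with $\Gamma(v)=I+O(\Delta)$ and $\theta'=\theta(v)+O(\Delta)$. In particular, the parameters equivalent to $\theta$ are exactly the $\theta(v)$ with $v$ orthonormal. If $\theta$ is separable, then $\Delta\to0$ implies $\theta'\to\theta$.*

*Proof.* The matrix $M'=C'+B'B'^T$ has rank at most $K$ and agrees with $M$ off the diagonal up to $O(\Delta)$. We first follow Anderson and Rubin (1956). For each item $j$, C0 gives disjoint sets $I_1,I_2$ of $K$ other items such that $M[I_1,I_2]$ is invertible. The rank bound gives
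$$M'_{jj}=M'[j,I_2]\,M'[I_1,I_2]^{-1}M'[I_1,j],$$
and likewise for $M$. The right side involves only off-diagonal entries. Hence $M'=M+O(\Delta)$ and $\Lambda'=\Lambda+O(\Delta)$.

Choose a set $I_0$ of $K$ items with linearly independent scores. Put $R=M[:,I_0]M[I_0,I_0]^{-1/2}$. Then $T=R\zeta$ for an orthonormal basis $\zeta$ of $\mathcal E$. Define $R'$ from $M'$ in the same way, so that $M'=R'R'^T$ and $R'=R+O(\Delta)$.

Since $C'$ is positive semidefinite, every vector annihilated by $R'^T$ is annihilated by $B'^T$. Thus $B'=R'W$ for a $K\times G$ matrix $W$, and $C'=R'(I-WW^T)R'^T$. As $C'$ has rank at most $K-G$, the matrix $WW^T$ has eigenvalue $1$ with multiplicity $G$. Therefore $W^TW=I$.

The entries of $W^T\zeta$ are orthonormal, and their covariances with $T$ form the matrix $RW=B'+O(\Delta)$. So the $g$th entry is within $O(\Delta)$ of a unit vector $v_g\in V_g$. This frame has $\Gamma(v)=I+O(\Delta)$, $B(v)=B'+O(\Delta)$ and $C(v)=C'+O(\Delta)$.

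The second assertion follows from the case $\Delta=0$ and (A.3). The third follows because the set of frames is compact and every limit frame is orthonormal. ∎

Let $\mathcal F$ be the set reached at any stage of the settling procedure, possibly $\emptyset$. For $t=(t_g)_{g\notin\mathcal F}$ with $t_g\in\mathcal N_g(\mathcal F)$, let $f(t)$ have entries
$$f_{gh}(t)=\langle u_g+t_g,\ u_h+t_h\rangle\qquad(g,h\notin\mathcal F,\ g<h).$$
Let $v(t)$ be the frame with $v_g\propto u_g+t_g$ for $g\notin\mathcal F$ and $v_g=u_g$ for $g\in\mathcal F$.

**Lemma 2.** *(a) Every orthonormal frame has $v_g=\pm u_g$ for all $g\in\mathcal F$.*

*(b) As $t\to0$, we have $\|\theta(v(t))-\theta\|\asymp\|t\|$ and $\|\Psi(\theta(v(t)))-\Psi(\theta)\|=O(\|f(t)\|)$.*

*(c) The parameter $\theta$ has order at most $\kappa$ if and only if $\|t\|^\kappa=O(\|f(t)\|)$ as $t\to0$.*

*Proof.* Suppose $v_h=\pm u_h$ on an earlier set $\mathcal F'$. For $g\notin\mathcal F'$, orthogonality places $v_g$ in $\operatorname{span}(u_g)\oplus\mathcal N_g(\mathcal F')$. If $g$ is settled next, the second summand is zero. Induction proves (a).

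Part (b) follows from (A.3), the smoothness of $\theta(v)$ and the injectivity of $v\mapsto B(v)$. It gives the "only if" half of (c).

For the converse, let $\theta'$ be near $\theta$ and take $v$ from Lemma 1, with signs chosen so that $v$ is near $u$. The induction for (a), with errors $O(\Delta)$, gives $v_g=u_g+O(\Delta)$ on $\mathcal F$. It also places each remaining $v_g$ within $O(\Delta)$ of $\operatorname{span}(u_g)\oplus\mathcal N_g(\mathcal F)$. Hence $v=v(t)+O(\Delta)$ for a small $t$ with $f(t)=O(\Delta)$. It follows that $\|\theta'-\theta\|=O(\|t\|+\Delta)=O(\Delta^{1/\kappa})$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemmas 1 and 2 with $\mathcal F=\{1,\dots,G\}$. The curve required for order $1$ is obtained, here and below, by perturbing $\Lambda$.

For (b), first assume T3S. If $g\in\mathcal G_2$ and $\mathbf x\in U_g(\emptyset)$, the rank condition on $\mathcal G_1$ gives $\mathbf x=0$. So all of $\mathcal G_2$ is settled. The rank condition on $\mathcal G_2$ then settles $\mathcal G_1$. Condition T2S is a special case with $|\mathcal G_1|=1$.

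Now assume T1S, and suppose that $U_g(\emptyset)$ and $U_{g'}(\emptyset)$ are both nonzero for some $g\ne g'$. Choose $h\notin\{g,g'\}$ with $P_h$ of rank $L$. Both spaces lie in $\{\mathbf x:P_h\mathbf x\in\operatorname{span}(\mathbf b_h)\}$, which has dimension at most one, so they coincide. A common nonzero element has $P_k\mathbf x\in\operatorname{span}(\mathbf b_k)$ for every $k$. This contradicts the full column rank of $A$. Thus at most one testlet fails to be settled immediately. The settled ones include a testlet of rank $L$, which settles the last.

For (c), suppose $g$ is in the core, and take a nonzero $t\in\mathcal N_g(\mathcal F^*)$. In (A.2) we have $P_h\mathbf x=\alpha_h\mathbf b_h$ for $h\ne g$, so the hypothesis forces every $\alpha_h$ to vanish. Thus $t$ is orthogonal to all $u_h$. Replacing $u_g$ by the normalization of $u_g+t$ gives a second orthonormal frame. ∎

**Proof of Theorem 2.** By (A.2), $\mathcal N_g(\mathcal F^*)$ is spanned by
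$$n_g=\mathbf x_g^T\Sigma_L^{-1}\eta-\sum_{h\ne g}\alpha_{gh}u_h,$$
with the sum over the core. By Lemma 2(a), an orthonormal frame has $v_g\propto s_gu_g+t_gn_g$ on the core, for scalars $(s_g,t_g)\ne(0,0)$. Any such vectors are orthogonal to the settled factors. They are orthogonal to each other exactly when
$$\gamma_{gh}t_gt_h-\alpha_{gh}t_gs_h-\alpha_{hg}s_gt_h=0\qquad(g\ne h).\tag{A.4}$$

Let $\mathcal S=\{g:t_g\neq0\}$, and scale so that $t_g=1$ on $\mathcal S$. For $g,h\notin\mathcal S$, (A.4) holds automatically. For $g\in\mathcal S$ and $h\notin\mathcal S$, it says that $\alpha_{gh}=0$. For $g,h\in\mathcal S$, it is (2.2).

So a second orthonormal frame exists if and only if (2.2) is solvable on some nonempty set that no arrow leaves. Such a set contains a closed class, and solutions restrict to it. This proves (a).

For (b), apply Lemma 2 with $\mathcal F=\mathcal F^*$, so that
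$$f_{gh}(t)=\gamma_{gh}t_gt_h-(\alpha_{gh}t_g+\alpha_{hg}t_h).$$
Suppose $\tau\ne0$ annihilates the linear part of $f$. No arrow leaves the support of $\tau$, so the support contains a closed class $\mathcal S$. On $\mathcal S$, the numbers $s_g=1/\tau_g$ solve the homogeneous version of (2.2).

Conversely, let $s\ne0$ solve the homogeneous system on a closed class $\mathcal S$. No arrow leaves $\{g\in\mathcal S:s_g=0\}$, so this set is empty by minimality. Then $\tau_g=1/s_g$ on $\mathcal S$, extended by zero, annihilates the linear part.

Hence the linear part is injective exactly under the stated rank condition, and in that case the order is $1$. Otherwise $f(r\tau)=O(r^2)$, which supplies the curve for order $2$.

It remains to show that $\|t\|^2=O(\|f(t)\|)$. If not, there are nonzero $t^{(m)}\to0$ with $f(t^{(m)})=o(\|t^{(m)}\|^2)$. Along a subsequence, $t^{(m)}/\|t^{(m)}\|$ converges to some $\tau$, which annihilates the linear part. Let $\mathcal S$ be a closed class in its support. For $g,h\in\mathcal S$, division by $t_g^{(m)}t_h^{(m)}$ gives
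$$\alpha_{hg}/t_g^{(m)}+\alpha_{gh}/t_h^{(m)}\longrightarrow\gamma_{gh}.$$
The range of a linear map is closed, so (2.2) is solvable on $\mathcal S$. This contradicts separability. ∎

## B. Proofs for the Computational Lower Bounds

An instance of ETR-INV consists of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$. It is feasible if it has a solution with all $x_i\in[1/2,2]$. Feasibility is $\exists\mathbb R$-complete (Abrahamsen, Adamaszek and Miltzow, 2018, Theorem 7), so infeasibility is $\forall\mathbb R$-complete.

Call a system *normal* if each equation has the form $y_i=y_j$, $y_i+y_j=y_k$ or $y_iy_j=y_k$, with distinct indices.

**Lemma 3.** *From an ETR-INV instance one can construct two normal systems in polynomial time, with the following properties. If the instance is infeasible, the only real solution of either system is $0$. If it is feasible, both have a nonzero solution with all coordinates in $[0,4]$, and the first has such solutions arbitrarily near $0$. The Jacobian of the second system at $0$ always has full column rank.*

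*Proof.* Introduce unknowns $w,X_i,Z_i$. Replace the three types of equation by $X_i=w$, $X_i+X_j=X_k$ and $X_iX_j=w^2$. For every $i$, add
$$(2X_i-w)(2w-X_i)=Z_i^2 .$$
If $w=0$, these last equations force $X_i=Z_i=0$. If $w\ne0$, they force $X_i/w\in[1/2,2]$, and $X/w$ solves the instance. Conversely, a feasible $x$ gives a solution with $X=wx$ and $Z_i\ge0$ for each $w\in[0,1]$.

Introduce an unknown for each intermediate sum, difference and product, and a fresh copy whenever an index would be repeated. This gives the first system. On the solutions just described, all unknowns lie in $[0,4]$ and tend to $0$ with $w$.

For the second system, add $y_iw=y_i$ for every unknown $y_i$ of the first, again using copies. The solutions with $w=1$ survive. Linearization at $0$ forces every unknown to vanish. ∎

The next lemma encodes equations in the zero pattern of the primary loadings. Consider a system in $x_1,\dots,x_n$ with equations of the forms
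$$\sum_ic_i(x_i-1)=0\qquad\text{and}\qquad x_ix_j=x_k\quad(i,j,k\text{ distinct}).\tag{B.1}$$
The vector $\mathbf 1$ is always a solution.

**Lemma 4.** *For each system (B.1) there is a parameter $\theta$ with $\Lambda=I$, C0, M and $\delta=1$ such that the following hold.*

*(a) There is a continuous bijection from the solutions with all coordinates nonzero onto the equivalence class of $\theta$ in $\Theta(A)$. It sends $\mathbf 1$ to $\theta$.*

*(b) If the Jacobian of the system at $\mathbf 1$ has full column rank, the Fisher information at $\theta$ is nonsingular.*

*(c) If each linear equation has at most four nonzero coefficients, all $\pm1$, then all loadings are $0$ or $\pm1$, and each item loads on at most nine primary factors.*

*Proof.* **Construction.** Let $g$ range over the unknowns and the product equations. Take independent standard normal variables $o,o',u_*,u_{**}$ and $e_g,u_g,p_g$. Put $w_i=o+o'$ for an unknown $i$. Put $w_m=p_i+o$ for a product equation $m$ of the form $x_ix_j=x_k$. Testlet $g$ has the two true scores
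$$S_g=e_g-u_g+w_g,\qquad S_g'=e_g+u_g+p_g .$$
Form a list consisting of:

- $o$, $o'$, and $p_i$ for each unknown $i$;
- $\sum_ic_i(p_i-o-o')$ for each linear equation;
- $p_m-p_k$ and $p_m-p_k-p_j$ for each product equation $m$.

The list spans $\mathcal W=\operatorname{span}(o,o',\text{all }p_g)$. Add two more testlets. The first has scores $w\pm u_*$ and the second has scores $w\pm u_{**}$, with $w$ running over the list. Use each score for three items, with unit unique variances.

The scores span all the variables introduced, so C0 holds. The scores outside any one testlet span $\mathcal W$ and the variables $e,u$ of every other testlet. Hence
$$V_*=\operatorname{span}(u_*),\qquad V_{**}=\operatorname{span}(u_{**}),\qquad V_g=\operatorname{span}(e_g,u_g).$$
Take $o,o',e_g+w_g,e_g+p_g$ as primary factors. They form a basis of $\mathcal W\oplus\operatorname{span}(\text{all }e_g)$. Their markers are $o+u_*$, $o'+u_*$, $S_g$ and $S_g'$. The two added testlets are settled, and every other testlet has $\mathcal N_g=\operatorname{span}(e_g)$. So $\delta=1$.

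**Equivalent parameters.** The spaces above are mutually orthogonal, so every frame is orthonormal. Both testlet loadings of testlet $g$ are nonzero exactly when
$$v_g\propto(e_g+u_g)-x_g(e_g-u_g)$$
for some real $x_g\neq0$. The value $x_g=1$ gives $u_g$.

Project onto the orthogonal complement of the frame. This fixes $\mathcal W$ and annihilates each $v_g$. If $\xi_g,\xi_g'$ are the images of $S_g,S_g'$, then $\xi_g'-p_g=x_g(\xi_g-w_g)$. That is,
$$p_g=D_g+x_gw_g,\qquad D_g=\xi_g'-x_g\xi_g .$$
It follows that the $L$ marker residuals $o,o',\xi_g,\xi_g'$ span all residuals, so they form a basis. By (2.1), $\theta(v)\in\Theta(A)$ if and only if the coordinates of the list in this basis have the same zero pattern as at $x=\mathbf 1$. Besides those of $o$ and $o'$, these coordinates are given by
$$\begin{aligned}
p_i&=D_i+x_i(o+o'),\\
\textstyle\sum_ic_i(p_i-o-o')&=\textstyle\sum_ic_iD_i+\{\sum_ic_i(x_i-1)\}(o+o'),\\
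p_m-p_k&=D_m+x_mD_i-D_k+(\mu+x_m)\,o+\mu\,o',\\
p_m-p_k-p_j&=D_m+x_mD_i-D_k-D_j+(\mu+x_m-x_j)\,o+(\mu-x_j)\,o',
\end{aligned}$$
where $\mu=x_mx_i-x_k$.

The zero pattern on the $\xi_g,\xi_g'$ is the same for all $x$ with nonzero coordinates. The coefficients of $o$ and $o'$ that vanish at $\mathbf 1$ impose
$$\sum_ic_i(x_i-1)=0,\qquad x_mx_i=x_k,\qquad x_m=x_j.\tag{B.2}$$
Under (B.2), the other coefficients of $o$ and $o'$ are $x_i$, $x_m$ and $-x_j$, which are nonzero. Eliminating $x_m$ from (B.2) gives (B.1). This proves (a). Setting $x=\mathbf 1$ in the display proves (c).

**Information.** Let $\theta'\in\Theta(A)$ be near $\theta$. Lemma 1 gives $\theta'=\theta(v)+O(\Delta)$ for a frame with $x$ near $\mathbf 1$. The second matrix in (2.1) is a smooth function of $C$, and at $\theta'$ it has the zeros of $P$. So (B.2) holds up to $O(\Delta)$. The rank assumption gives $x-\mathbf 1=O(\Delta)$, and hence $\theta'-\theta=O(\Delta)$.

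By (2.1), the free loadings and correlations are smooth functions of $\theta'$. Therefore the map from the free parameters to $\Psi$ has an injective derivative. For a normal model this is equivalent to nonsingular information. ∎

The next lemma encodes equations in the orthogonality of the testlet factors.

**Lemma 5.** *Let $\delta_1,\dots,\delta_G$ be nonnegative integers. For $g<h$, let $Q_{gh}$ be a bilinear form on $\mathbb R^{1+\delta_g}\times\mathbb R^{1+\delta_h}$ with no term in the product of the two leading coordinates. Then there is a parameter with $L=\sum_g\delta_g$, $J=3(L+G)$, $\Lambda=I$, C0, M and $\delta\le\max_g\delta_g$, with the following property. Each $V_g$ is isometric to $\mathbb R^{1+\delta_g}$, with $u_g$ as the leading coordinate vector, and the inner product between $V_g$ and $V_h$ is $cQ_{gh}$ for a constant $c>0$. For rational forms, the parameter can be computed in polynomial time.*

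*Proof.* Let $Q$ be the symmetric matrix with off-diagonal blocks $Q_{gh}$ and zero diagonal blocks. Choose a rational $c>0$ such that $\Omega=I+cQ$ is strictly diagonally dominant. Let $\phi\sim N(0,\Omega^{-1})$, with coordinates $\phi_{ga}$ for $0\le a\le\delta_g$. Give testlet $g$ the true scores
$$\phi_{g0}\quad\text{and}\quad\phi_{g0}+\phi_{ga}\quad(1\le a\le\delta_g),$$
each for three items with unit unique variances.

Put $\psi=\Omega\phi$. Then $\operatorname{Cov}(\psi,\phi)=I$ and $\operatorname{Cov}(\psi)=\Omega$. So $(\psi_{ga})_a$ is an orthonormal basis of $V_g$, and the inner products are as claimed. The variables $u_g=\psi_{g0}$ are orthonormal, and we take them as testlet factors.

The residuals of the scores after projection on $u$ span a space of dimension $L$. Take $L$ linearly independent residuals as primary factors. This gives M, and (2.1) gives rational loadings when the forms are rational. The three copies give C0. ∎

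**Proof of Theorem 3.** Failure of either property asserts the existence of real matrices $P',B',\Lambda'$ and $\Sigma_L'=HH^T$, with $H$ invertible. They must satisfy the required zero and positivity restrictions, produce the same $\Psi$, and have $(C',B'B'^T,\Lambda')\ne(C,BB^T,\Lambda)$. This is an existential sentence of polynomial size. So both problems lie in $\forall\mathbb R$.

(a) Take a system from Lemma 3 and put $x_i=1+y_i$. Its linear equations have the form (B.1). Replace each product $y_iy_j=y_k$ by
$$x_ix_j=x_l,\qquad(x_l-1)-(x_i-1)-(x_j-1)-(x_k-1)=0,$$
with a new unknown $x_l$. Solutions correspond one to one, nonnegative $y$ give positive $x$, and full column rank of the Jacobian is preserved.

Apply Lemma 4, whose construction takes polynomial time. The second system gives a parameter with nonsingular information that is identifiable exactly when the instance is infeasible. The first gives a parameter that is locally identifiable exactly when the instance is infeasible.

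(b) Take the first system from Lemma 3. We list testlets, through their coordinates, and forms for Lemma 5. Pairs of testlets that are not mentioned receive the zero form.

- For each unknown $y_i$, use a testlet $(s_i,t_i)$ and three further testlets $(s,p,q)$, $(a,b)$ and $(a',b')$. Their forms are
$$ab'-ba',\qquad pa-(4s-q)b,\qquad qa'-pb',\qquad qs_i-st_i .$$
- For $y_i=y_j$, use the form $s_it_j-t_is_j$, omitting repeated equations.
- For $y_i+y_j=y_k$ or $y_iy_j=y_k$, use a new testlet $(s,p,q)$ with the forms $ps_i-st_i$ and $qs_k-st_k$. Add $(q-p)s_j-st_j$ for a sum, or $qs_j-pt_j$ for a product.

Each pair receives at most one form, and no form contains a product of two leading coordinates. Lemma 5 gives a parameter with $\delta\le2$. Up to scaling, its orthonormal frames are the choices of one nonzero vector per testlet at which all forms vanish.

Consider such a choice. In the first group, the first three forms imply $p^2+q^2=4sq$, so $s\neq0$. The fourth then gives $s_i\ne0$. Put $y_i=t_i/s_i$. In the third group, $p=y_is$ and $q=y_ks$, so $s\ne0$, and the last form expresses the sum or product. Thus $y$ solves the normal system. If $y=0$, all non-leading coordinates vanish, and the frame is $u$ up to signs.

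Conversely, every solution $y$ with coordinates in $[0,4]$ extends to such a choice. Take $(s_i,t_i)=(1,y_i)$. In the first group take
$$(s,p,q)=\bigl(1,\sqrt{y_i(4-y_i)},\,y_i\bigr),\qquad(a,b)=(a',b')=\bigl(\sqrt{4-y_i},\sqrt{y_i}\bigr).$$
In the third take $(s,p,q)=(1,y_i,y_k)$. So the parameter is separable exactly when the instance is infeasible. ∎

**Proof of Proposition 1.** After an affine change of coordinates, the set contains $\mathbf 1$ and lies in the open positive orthant. Build the monomials of its defining polynomials by successive products, with a new unknown for each product and with copies to keep indices distinct. Each defining polynomial becomes an affine function that vanishes at $\mathbf 1$. This gives a system (B.1) whose solutions are positive and form a homeomorphic copy of the set. By compactness, the bijection in Lemma 4(a) is a homeomorphism. ∎

## C. Proof for the Estimation Bounds

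**Proof of Theorem 4.** (a) Gwoździewicz (1999) proved the following. If a real polynomial $\varphi$ of degree $d$ in $n$ variables has an isolated real zero at $0$, then $|\varphi(t)|\ge c\|t\|^{(d-1)^n+1}$ near $0$, for some $c>0$.

Apply this to $\varphi=\|f\|^2$ with $\mathcal F=\emptyset$. Here $d\le4$, and $n\le L$ by (A.1). The zero is isolated by separability. Lemma 2(c) gives the claim.

(b) Give testlet $g$ coordinates $z_g=(s_g,p_g,q_g)$, omitting $p_1$, $p_2$ and $q_G$. Then $\sum_g\delta_g=2G-3$. The nonzero forms are
$$\begin{aligned}
Q_{12}&=s_1q_2+q_1s_2,\\
Q_{g-1,g}&=s_{g-1}p_g+q_{g-1}s_g&&(3\le g\le G),\\
Q_{g-2,g}&=s_{g-2}q_g+q_{g-2}p_g&&(3\le g\le G),
\end{aligned}$$
where $q_G$ is read as $0$. Each coordinate occurs in at most three terms, so Lemma 5 applies with $c=1/4$.

*Separability.* Suppose all forms vanish and all $z_g\ne0$. Then $z_2\propto(s_1,-q_1)$.

If $s_1=0$, then $s_2=0$ and $q_1q_2\ne0$. Inductively, the two forms ending at $g$ give $s_g=p_g=0$, and so $q_g\ne0$. This is impossible at $g=G$.

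Hence $s_1s_2\ne0$. Inductively every $s_g\ne0$, since $s_g=0$ would give $p_g=0$ and then $q_g=0$. Scale so that all $s_g=1$. The forms other than $Q_{G-2,G}$ say that
$$q_2=-q_1,\qquad p_g=-q_{g-1}\quad(3\le g\le G),\qquad q_g=q_{g-1}q_{g-2}\quad(3\le g<G).\tag{C.1}$$
Therefore $q_g=\pm q_1^{F_g}$ for $g<G$, and
$$Q_{G-2,G}=q_{G-2}\,p_G=\pm q_1^{F_G}.$$
So $q_1=0$, and the frame is $u$ up to signs.

*Order.* Use Lemma 2 with $\mathcal F=\emptyset$, so that $f$ consists of the forms $cQ_{gh}$ with all $s_g=1$. Near $0$, the relations (C.1) hold up to $O(\|f\|)$. Thus $q_g=\pm q_1^{F_g}+O(\|f\|)$, and the last form gives $|q_1|^{F_G}=O(\|f\|)$. So the order is at most $F_G$.

Now set $q_1=r$, impose (C.1) exactly, and let $\theta_r$ be the parameter of the resulting frame. Then $\|f\|=r^{F_G}/4$. By Lemma 2(b), the order is $F_G$.

(c) *Zero pattern.* We first choose the markers. Let bars denote residuals after projection on $u$, and put $\xi_{ga}=\bar\phi_{g0}+\bar\phi_{ga}$ for $a\ge1$. Define
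$$E_{g,ha}=Q_{g0,ha}\quad(a\ge1),\qquad H_{gh}=\sum_{a\ge1}E_{g,ha}.$$
The residual of $u_g=(\Omega\phi)_{g0}$ is zero. Hence the vector $\bar\phi_0=(\bar\phi_{g0})_g$ satisfies
$$(I-H/4)\,\bar\phi_0=-E\xi/4 .$$
The matrix $H$ is nonnegative, with row sums at most $3$. It is irreducible, because $H_{g-1,g}$ and $H_{g,g-1}$ are positive. So $(I-H/4)^{-1}=\sum_{k\ge0}(H/4)^k$ has positive entries. The matrix $E$ is nonnegative and has no zero column.

Thus each $\bar\phi_{g0}$ is a combination of all the $\xi_{ha}$, with strictly negative coefficients. In particular the $\xi_{ha}$ form a basis of the residuals, and we take them as primary factors. The items $\phi_{g0}+\phi_{ga}$ then load on one primary factor each, and the items $\phi_{g0}$ load on all of them. All testlet loadings equal $1$.

At $\theta_r$, the loadings on testlet factor $g$ are proportional to $1$, $1+p_g$ and $1+q_g$, as far as these coordinates are present. They are nonzero for $0<r<1$. Let $\beta$ be the ratio of the testlet loading of $\phi_{10}+\phi_{11}$ to that of $\phi_{10}$. It equals $1+r$.

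The matrix $C$ of $\theta_r$ is rational in $r$, since it depends only on the span of the frame. Consider $\det C[\mathcal M,\mathcal M]$ and the entries of the second matrix in (2.1) in the rows of the items $\phi_{g0}$. These are rational functions that are nonzero at $r=0$, so they are nonzero for all but finitely many $r$. The remaining rows belong to markers and their copies, and they stay coordinate vectors. Hence $\theta_r\in\Theta(A)$ for all but finitely many $r$.

*Divergence.* Write $T=R\zeta$ as in Lemma 1. Let $W$ be the coordinate matrix of the frame in the basis $\zeta$, and let $\Pi$ be the projection on its columns. The law under $\theta_r$ is obtained from $Y=\mathbf d+R\zeta+\epsilon$ by changing the covariance matrix of $\zeta$ from $I$ to $I-\Pi+WW^T$.

The Gram matrix $W^TW$ differs from $I$ only in one symmetric pair of entries, equal to some $\rho$ with $|\rho|\le r^{F_G}/4$. So $I-\Pi+WW^T$ has eigenvalues $1+\rho$ and $1-\rho$, and all its other eigenvalues are $1$. By the data-processing inequality,
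$$\mathrm{KL}(\theta_r\,\|\,\theta)\le-\tfrac12\log(1-\rho^2)\le\rho^2\le r^{2F_G}/16 .$$
This bound does not depend on how often the items are replicated.

If $N\le r^{-2F_G}$, Pinsker's inequality bounds the total variation distance between the two samples by $32^{-1/2}<0.2$. The events $|\hat\beta-1|<r/2$ and $|\hat\beta-1-r|<r/2$ are disjoint. So the two error probabilities sum to at least $0.8$. ∎

## D. Proofs for Sections 3 and 4

**Proof of Theorem 5.** By Proposition 2 of Fang et al. (2021), two probit parameters are equivalent exactly when they have the same thresholds $d_j/\Psi_{jj}^{1/2}$ and the same correlation matrix of $\Psi$.

For a second probit parameter, let $D$ be diagonal with $D_{jj}=(\Psi_{jj}/\Psi'_{jj})^{1/2}$. Suppose the two correlation matrices differ by a small $\Delta$. Then the triple $(DC'D,DB',D^2)\in\Theta$ has covariance matrix $\Psi+O(\Delta)$. Lemma 1 gives $D=I+O(\Delta)$, and hence $\Psi'=\Psi+O(\Delta)$.

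Taking $\Delta=0$ shows that equivalent probit parameters have the same $\Psi$ and the same $\mathbf d$. Conversely, every linear parameter equivalent to $(C,B,I)$ has $\Lambda'=I$, by Lemma 1. The equivalence classes therefore coincide. This transfers the criteria, and also the hardness results, since all our constructions have $\Lambda=I$.

The thresholds and correlations are locally smooth functions of the response probabilities. This follows from the inverse function theorem, because a bivariate normal orthant probability has a positive derivative in the correlation. They are therefore estimable at rate $N^{-1/2}$. The bound $\Psi'=\Psi+O(\Delta)$ then transfers the upper bounds on rates. It also transfers injectivity of the derivative in Lemma 4(b), and hence nonsingularity of the information.

Finally, the curves $\theta(v)$ keep $\Lambda=I$, and taking signs cannot increase a divergence. This transfers the lower bounds for orders above $1$. For order $1$, the lower bound follows by perturbing a nonzero loading. ∎

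**Proof of Proposition 2.** All parameters equivalent to $\theta$ have the same $M$. They therefore satisfy C0 and have the same spaces $V_g$. They correspond to the solutions of $\langle v_g,v_h\rangle=0$, $g<h$, in the product of the projective spaces of the $V_g$. This product has dimension $n\le L$, by (A.1). By Lemma 2(c) with $\mathcal F=\emptyset$, a solution has order $1$ exactly when the Jacobian of these equations there has rank $n$.

Any finite set of such solutions lies in a product of affine charts, in which the equations have degree at most two. Suitable $n$ linear combinations of the equations have a nonsingular Jacobian at every point of this finite set. Bézout's theorem bounds its size by $2^n$.

For the lower bound, assign each of the $L$ pairs $\{g,h\}$ to one of its two members. There are $2^L$ assignments and at most $G^G$ vectors of counts. So some vector of counts $(\delta_g)$, with $\sum_g\delta_g=L$, arises from at least $2^L/G^G$ assignments.

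For each $g$, choose linear forms $\ell_{gh}$, $h\ne g$, on $\mathbb R^{1+\delta_g}$, such that any collection of at most $1+\delta_g$ of them is linearly independent. Put
$$Q_{gh}(z_g,z_h)=\ell_{gh}(z_g)\,\ell_{hg}(z_h).$$
A nonzero $z_g$ annihilates at most $\delta_g$ of its forms, and there are $\sum_g\delta_g$ pairs. So at a common zero of the $Q_{gh}$, exactly one factor vanishes for each pair, and $z_g$ annihilates exactly $\delta_g$ forms. Those forms determine $z_g$ up to scale. The common zeros thus correspond one to one to the assignments with counts $(\delta_g)$.

At each of them, the differential of $Q_{gh}$ is a nonzero multiple of the differential of its vanishing factor. The Jacobian therefore has rank $L$. Choose bases so that one common zero consists of the leading coordinate vectors, and apply Lemma 5. ∎
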